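\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Sp{\mathbb{S}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\ox{\bar x}
\def\oz{\bar z}
\def\os{\bar s}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\Th{\Theta}
\def\la{\langle}
\def\ra{\rangle}
\def\sm{\tfrac12}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\bf A TOPOLOGICAL CHARACTERIZATION OF ROBUST STABILITY OF KKT SYSTEMS AND OF SUPERLINEAR CONVERGENCE OF THE SQP METHOD}
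\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} We determine what must be added to isolated calmness for a Karush--Kuhn--Tucker point, not necessarily a minimizer, to be robustly stable under parabolically regular constraints. The answer is that the cone of critical directions of negative curvature must not be contractible. In that case the point survives all $\cC^1$-small perturbations of the data, and the basic sequential quadratic programming (SQP) method is well defined and converges to it superlinearly. Otherwise, after adding variables that are uniquely determined by the original ones, the point is destroyed by arbitrarily small linear perturbations, and the SQP method breaks down. As a consequence, stability under $\cC^1$-small perturbations is algorithmically undecidable, already for quadratic programs with sign constraints.}

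\section{Introduction}

This paper concerns the local {\em existence} of solutions to perturbed Karush--Kuhn--Tucker (KKT) systems of the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ \ph_0(x)\quad\mbox{subject to}\quad f(x)\in\Th,
\end{equation}
where $\ph_0\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$ are $\cC^2$-smooth and $\Th\subset\R^m$ is closed and convex. {\em Isolated calmness} of the KKT solution map bounds the displacement of perturbed solutions, but it does not say that there are any. The same gap occurs for the {\em sequential quadratic programming} (SQP) method. There isolated calmness gives the superlinear rate, while solvability of the subproblems, called {\em hemistability} by Bonnans \cite{bo}, has to be obtained separately.

The usual source of existence is local optimality. It was used for nonlinear programs in \cite{bo,dr97,rob}, for $\cC^2$-cone reducible programs in \cite{dsz}, and for {\em parabolically regular} sets $\Th$ by Mohammadi, Mordukhovich and Sarabi \cite{mms}, whose paper is our starting point. They stress, by an example from \cite{is}, that local optimality cannot simply be deleted from their results \cite[Remark~5.4 and Example~5.5]{mms}. A second source of existence is a nonzero topological degree \cite{fp,gp}. Neither condition is necessary, and so it is natural to ask for the exact one.

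Our {\em first goal} is to find it. Let $\cN$ be the cone of directions along which the expression in the second-order sufficient condition is negative. We prove that an isolatedly calm KKT point persists under all $\cC^1$-small perturbations of $(\ph_0,f)$ whenever
\begin{center}
{\em the cone $\cN$ is not contractible.}
\end{center}
Local minimizers correspond to $\cN=\emptyset$. The main result is the converse. If $\cN$ is contractible, then adding to the problem some variables that are uniquely determined by $x$ makes the point disappear under arbitrarily small linear perturbations of the objective. Thus noncontractibility is {\em necessary and sufficient} for robust stability that does not depend on how the problem is written.

The {\em second goal} is to show that the same condition is necessary and sufficient, in the same sense, for well-posedness and superlinear convergence of the basic SQP method.

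The {\em third goal} is to show that the topological condition cannot be replaced by a computable one. Every finite simplicial complex occurs, up to homotopy, as the cone $\cN$ of a quadratic program. Hence {\em no algorithm} decides whether a KKT point of a given quadratic program is stable under $\cC^1$-small perturbations. In contrast, isolated calmness, metric regularity, and strong regularity are semialgebraic properties of such programs and are therefore decidable.

Section~2 fixes the stability notions and states the topological results we use. Section~3 introduces the cone $\cN$ and shows that its homotopy type is unchanged by reformulations. Section~4 characterizes robust stability, and Section~5 treats the SQP method. Undecidability is proved in Section~6, and Section~7 contains concluding remarks.

\section{Basic Concepts and Discussions}

We follow the notation of \cite{rw}. In particular, $\B$ is the closed unit ball, $\B_\ve(x):=x+\ve\B$, and $\delta_\Th$ and $N_\Th$ are the indicator function and the normal cone mapping of $\Th$. We write $t_+:=\max\{t,0\}$.

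The Lagrangian of \eqref{P} is $L(x,\lm):=\ph_0(x)+\la\lm,f(x)\ra$. The solution map of the {\em canonically perturbed} KKT system is
\[
S(v,p):=\big\{(x,\lm)\;\big|\;\nabla_xL(x,\lm)=v,\ \lm\in N_\Th(f(x)+p)\big\}.
\]
Elements of $S(0,0)$ are {\em KKT pairs}, and we fix one of them, $\oz=(\ox,\olm)$. We call $\oz$ {\em isolatedly calm} if there are $\ve,\kappa>0$ with
\begin{equation}\label{ic}
S(v,p)\cap\B_\ve(\oz)\subset\oz+\kappa\|(v,p)\|\B\quad\mbox{for all small }(v,p).
\end{equation}
It is {\em robustly isolatedly calm} \cite{dsz} if, in addition, the left-hand side is nonempty for all small $(v,p)$. The next notion allows for much more general perturbations.

\begin{Definition}[\bf $\cC^1$-stability]
The pair $\oz$ is {\sc $\cC^1$-stable} if there are $\ve,\delta,\ell>0$ with the following property. Whenever $\tilde\ph_0$ and $\tilde f$ are $\cC^1$-smooth and
\[
\Delta:=\max_{x\in\B_\ve(\ox)}\big\{\|\nabla\tilde\ph_0(x)-\nabla\ph_0(x)\|+\|\tilde f(x)-f(x)\|+\|\nabla\tilde f(x)-\nabla f(x)\|\big\}\le\delta,
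\]
problem \eqref{P} with data $(\tilde\ph_0,\tilde f)$ has a KKT pair in $\B_\ve(\oz)$, and all such pairs lie in $\B_{\ell\Delta}(\oz)$.
\end{Definition}

Clearly $\cC^1$-stability implies robust isolated calmness. We now specify the reformulations mentioned above.

\begin{Definition}[\bf liftings and reformulations]\label{lift}
A {\sc lifting} of \eqref{P} is a problem
\begin{equation}\label{Pl}
\min_{x,s}\ \ph_0(x)+\theta(x,s)\quad\mbox{subject to}\quad(f(x),s)\in\Th\times C,
\end{equation}
where $C\subset\R^k$ is a convex polyhedron, $\theta$ is $\cC^2$-smooth and strongly convex in $s$ uniformly for $x$ near $\ox$, and $\min_{s\in C}\theta(x,s)=0$ for all such $x$. A {\sc reformulation} is obtained by finitely many (possibly zero) successive liftings.
\end{Definition}

Let $s(x)$ be the minimizer of $\theta(x,\cdot)$ on $C$. Since $x$ locally minimizes $\theta(\cdot,s(x))$, we have $\nabla_x\theta(x,s(x))=0$. Hence near $\ox$ the KKT pairs of \eqref{P} and \eqref{Pl} are in one-to-one correspondence, the new multiplier being $-\nabla_s\theta(x,s(x))$. So are the local minimizers, and the objective values agree. When we speak of $\oz$ in a reformulation, we mean the corresponding KKT pair. A simple lifting that we shall need is
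\begin{equation}\label{P6}
\min_{x\in\R^n,\ s\in\R^6}\ \ph_0(x)+\sm\|s\|^2\quad\mbox{subject to}\quad f(x)\in\Th.
\end{equation}

A space is {\em contractible} if it is homotopy equivalent to a point. In particular, {\em the empty set is not contractible}. We use three classical results.

\medskip\noindent{\bf(T1)} (Whitehead; \cite[Theorem~4.5]{ha}) A weak homotopy equivalence between spaces having the homotopy type of CW complexes is a homotopy equivalence. Thus a nonempty open subset of $\R^n$ is contractible if every continuous map of a sphere into it extends over the ball.

\smallskip\noindent{\bf(T2)} (Smale; \cite[\S9, Proposition~A]{mi}) A compact contractible smooth manifold $D$ of dimension $d\ge6$ with simply connected boundary is diffeomorphic to a ball. If $D$ is a smooth submanifold of the sphere $\Sp^d$, then by the disc theorem \cite[Chapter~8, Theorem~3.1]{hi} a smooth isotopy of $\Sp^d$ carries $D$ onto a hemisphere.

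\smallskip\noindent{\bf(T3)} (Novikov; \cite[\S10]{vkf}, \cite[Appendix~A]{ta}) No algorithm decides whether a given finite simplicial complex is contractible.

\section{Parabolic Regularity and the Cone of Negative Curvature}

Put $A:=\nabla f(\ox)$ and $H:=\nabla^2_{xx}L(\ox,\olm)$. For $t>0$ define
\[
h_t(y):=t^{-2}\big[\delta_\Th(f(\ox)+ty)-t\la\olm,y\ra\big].
\]
These functions are convex, lower semicontinuous (l.s.c.), nonnegative, and zero at the origin. Moreover,
\begin{equation}\label{ht}
\mu\in\partial h_t(y)\iff\olm+t\mu\in N_\Th(f(\ox)+ty).
\end{equation}
The {\em standing assumption} of the paper is twice epi-differentiability of $\delta_\Th$ at $f(\ox)$ for $\olm$:

\medskip\noindent{\bf(H)} As $t\downarrow0$, the functions $h_t$ epi-converge to $h:=\sm{\rm d}^2\delta_\Th(f(\ox),\olm)$.

\medskip\noindent It holds if $\Th$ is parabolically regular at $f(\ox)$ for $\olm$ and parabolically derivable there for all critical vectors. In that case $\dom h$ is the critical cone of $\Th$; see \cite{mms19} and \cite[Theorem~3.2]{mms}. This covers all $\cC^2$-cone reducible convex sets, among them polyhedra, second-order cones, and the semidefinite cone.

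The function $h$ is convex, l.s.c., nonnegative, and positively homogeneous of degree two, with $h(0)=0$. By Attouch's theorem \cite[Theorem~12.35]{rw}, $\partial h_t$ converges graphically to $\partial h$. Hence $\partial h$ is the graphical derivative of $N_\Th$, and the Levy--Rockafellar criterion (see \cite{dr} and the proof of \cite[Proposition~4.1]{mms}) says that $\oz$ is isolatedly calm if and only if
\begin{equation}\label{IC}
\big[Hw+A^*\mu=0,\quad\mu\in\partial h(Aw)\big]\ \Longrightarrow\ (w,\mu)=(0,0).
\end{equation}

\begin{Definition}[\bf cone of negative curvature]
The {\sc curvature function} and the {\sc cone of negative curvature} of \eqref{P} at $\oz$ are
\[
q(w):=\sm\la Hw,w\ra+h(Aw)\quad\mbox{and}\quad\cN:=\{w\in\R^n\mid q(w)<0\}.
\]
\end{Definition}

The second-order sufficient condition of \cite{mms} says that $q(w)>0$ for all $w\ne0$.

We call an l.s.c.\ function $q\colon E\to\R\cup\{\infty\}$ on a Euclidean space {\em admissible} if $q(0)=0$, $q$ is positively homogeneous of degree two, $q+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, and $0\in\partial q(w)$ only for $w=0$. The graph of $\partial q$ is then a closed cone, and so for some $c_q>0$ we have
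\begin{equation}\label{slope}
\dist(0;\partial q(w))\ge c_q\|w\|\quad\mbox{for all }w\in E.
\end{equation}
With $r:=1/(2\rho)$, consider the Moreau envelope
\[
e(w):=\min_{w'}\Big\{q(w')+\frac1{2r}\|w'-w\|^2\Big\}
\]
and the unique minimizer $P(w)$ therein. As in the convex case \cite[Theorem~2.26]{rw}, $P$ is continuous, $e$ is $\cC^1$-smooth, and
\begin{equation}\label{prox}
\nabla e(w)=\frac{w-P(w)}r\in\partial q(P(w)),\qquad q(P(w))\le e(w)\le q(w).
\end{equation}
Also, $e$ is positively homogeneous of degree two, and \eqref{prox} shows that $\nabla e(w)\ne0$ for $w\ne0$.

\begin{Proposition}[\bf properties of the curvature function]\label{curv}
{\bf(i)} If $\oz$ is isolatedly calm, then its curvature function is admissible.

{\bf(ii)} For every admissible $q$, the inclusion $\{q<0\}\subset\{e<0\}$ is a homotopy equivalence with homotopy inverse $P$.
\end{Proposition}
\begin{proof}[\bf Proof]
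(i) Since $h\ge0$, the polar of the convex cone $\dom h$ is contained in $\partial h(0)$. Thus \eqref{IC} gives
\begin{equation}\label{cq}
(\dom h)^*\cap\ker A^*=\{0\},
\end{equation}
that is, $\dom h+A\R^n=\R^m$. The chain rule of convex analysis yields $\partial q(w)=Hw+A^*\partial h(Aw)$. By \eqref{IC}, the origin is the only stationary point of $q$. The other requirements are clear.

(ii) By \eqref{prox}, $P$ maps $\{e<0\}$ into $\{q<0\}$. Let $w'$ lie on the segment $[w,P(w)]$. Then
\[
e(w')\le q(P(w))+\frac1{2r}\|P(w)-w'\|^2\le e(w).
\]
The convex function $q+\frac1{2r}\|\cdot-w\|^2$ is at most $q(w)$ at both ends of this segment, and so $q(w')\le q(w)$. Hence the linear homotopy from the identity to $P$ preserves both sets.
\end{proof}

\begin{Proposition}[\bf invariance under reformulations]\label{inv}
Let $\oz$ be isolatedly calm. In every reformulation of \eqref{P}, assumption {\rm(H)} holds, $\oz$ is isolatedly calm, and the cone of negative curvature is homotopy equivalent to $\cN$.
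\end{Proposition}
\begin{proof}[\bf Proof]
It suffices to treat one lifting \eqref{Pl}. Put $\os:=s(\ox)$ and $\bar\nu:=-\nabla_s\theta(\ox,\os)$. Let $K_C:=T_C(\os)\cap\{\bar\nu\}^\perp$ be the critical cone of $C$, and set
\[
\omega(w,d):=\sm\big\la\nabla^2\theta(\ox,\os)(w,d),(w,d)\big\ra.
\]
The indicator function of the polyhedron $C$ is twice epi-differentiable with second subderivative $\delta_{K_C}$ \cite[13.17]{rw}. Hence (H) holds for $\Th\times C$, and the new curvature function is
\begin{equation}\label{ql}
q(w)+\omega(w,d)+\delta_{K_C}(d).
\end{equation}

We claim that $\min_{d\in K_C}\omega(w,d)=0$ for every $w$. If $d\in K_C$, then $\os+td\in C$ for small $t>0$. Expanding the inequality $\theta(\ox+tw,\os+td)\ge0$ gives $\omega(w,d)\ge0$. On the other hand, the vectors $d_t:=(s(\ox+tw)-\os)/t$ are bounded as $t\downarrow0$ by strong convexity, and
\[
0=\theta(\ox+tw,\os+td_t)=-t\la\bar\nu,d_t\ra+t^2\omega(w,d_t)+o(t^2),\qquad\la\bar\nu,d_t\ra\le0.
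\]
Any cluster point $d$ of $d_t$ therefore belongs to $K_C$ and satisfies $\omega(w,d)\le0$. This proves the claim.

Since $\omega$ is strongly convex in $d$, the minimizer $d(w)$ is unique and continuous in $w$. Moving $d$ linearly to $d(w)$ retracts the negative set of \eqref{ql} onto the graph of $d(\cdot)$ over $\cN$, which gives the homotopy equivalence.

Finally, the system in \eqref{IC} for \eqref{Pl} reads
\[
Hw+\nabla_w\omega(w,d)+A^*\mu=0,\quad\mu\in\partial h(Aw),\quad\nu=-\nabla_d\omega(w,d)\in N_{K_C}(d).
\]
The last relation means that $d=d(w)$. Then $w$ minimizes $\omega(\cdot,d)$, and so $\nabla_w\omega(w,d)=0$. Now \eqref{IC} gives $(w,\mu)=0$, whence $d=0$ and $\nu=0$.
\end{proof}

\section{Characterization of Robust Stability for KKT Systems}

We begin with sufficiency.

\begin{Theorem}[\bf stability under noncontractibility]\label{suff}
If $\oz$ is isolatedly calm and $\cN$ is not contractible, then $\oz$ is $\cC^1$-stable.
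\end{Theorem}
\begin{proof}[\bf Proof]
Take $\ve$ from \eqref{ic}. Any KKT pair of a perturbed problem that lies in $\B_\ve(\oz)$ belongs to $S(v,p)$ with $\|(v,p)\|=O(\Delta)$. So \eqref{ic} provides $\ell$, and only existence is at issue. Suppose that there are data $(\ph_k,f_k)$, with Lagrangians $L_k$ and deviations $0<\Delta_k\to0$, that have no KKT pair in $\B_\ve(\oz)$. We shall prove that $\cN$ is contractible. Finitely many indices $k$ are discarded whenever convenient.

\smallskip{\em Step 1: rescaling.} Put $t_k:=\sqrt{\Delta_k}$, write $h_k$ for $h_{t_k}$, and define on $\B$
\[
a_k(w):=\frac{L_k(\ox+t_kw,\olm)-L_k(\ox,\olm)}{t_k^2},\qquad b_k(w):=\frac{f_k(\ox+t_kw)-f(\ox)}{t_k}.
\]
Then $a_k\to\sm\la H\cdot,\cdot\ra$ and $b_k\to A$ in $\cC^1(\B)$. Let $R_k(w,\mu):=\nabla a_k(w)+\nabla b_k(w)^*\mu$. For $\sigma\ge0$ consider the relation
\begin{equation}\label{rel}
w\in\B,\qquad\mu\in\partial h_k\big(b_k(w)-\sigma\mu\big).
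\end{equation}
If it holds with $\sigma=0$ and $R_k(w,\mu)=0$, then $\oz+t_k(w,\mu)$ is a KKT pair for $(\ph_k,f_k)$ by \eqref{ht}.

\smallskip{\em Step 2: a bound on multipliers.} There is $M_0>0$ such that for all large $k$ and all $\sigma\ge0$,
\begin{equation}\label{bd}
\eqref{rel}\ \mbox{ and }\ \|R_k(w,\mu)\|\le1\quad\Longrightarrow\quad\|\mu\|<M_0.
\end{equation}
Otherwise, along a subsequence, the premise holds for some $(w_k,\mu_k)$ with $w_k\to w$, $\|\mu_k\|\to\infty$, and $\mu_k/\|\mu_k\|\to\nu$. Then $A^*\nu=0$. Given $y\in\dom h$, choose $y_k\to y$ with $h_k(y_k)\to h(y)$. The subgradient inequality and $h_k\ge0$ give $\la\mu_k,y_k-b_k(w_k)\ra\le h_k(y_k)$. Hence $\la\nu,y\ra=\la\nu,y-Aw\ra\le0$, which contradicts \eqref{cq}.

We draw two consequences. First, for each large $k$ there is $\sigma_k\in(0,1/k)$ such that
\begin{equation}\label{nz}
\eqref{rel}\mbox{ with }\sigma=\sigma_k\quad\Longrightarrow\quad R_k(w,\mu)\ne0.
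\end{equation}
If not, we could let $\sigma\downarrow0$ with $k$ fixed and, by \eqref{bd}, obtain a KKT pair for $(\ph_k,f_k)$ within distance $t_k(1+M_0)<\ve$ of $\oz$. Second, there is $c\in(0,1)$ such that for all large $k$,
\begin{equation}\label{ann}
\eqref{rel}\mbox{ with }\sigma=\sigma_k\ \mbox{ and }\ \|w\|\ge\sm\quad\Longrightarrow\quad\|R_k(w,\mu)\|\ge c.
\end{equation}
If not, \eqref{bd} and the graphical convergence of $\partial h_k$ would yield a solution of the system in \eqref{IC} with $w\ne0$.

\smallskip{\em Step 3: smoothing.} For $M\ge M_0$ define on $\B$
\begin{align*}
\Phi_k^M(w)&:=a_k(w)+\max_{\|\mu\|\le M}\Big\{\la\mu,b_k(w)\ra-h_k^*(\mu)-\frac{\sigma_k}2\|\mu\|^2\Big\},\\
q^M(w)&:=\sm\la Hw,w\ra+\max_{\|\mu\|\le M}\big\{\la\mu,Aw\ra-h^*(\mu)\big\},
\end{align*}
where the conjugates $h_k^*$ and $h^*$ vanish at the origin. The maximizer $\mu$ in the first line is unique. Hence $\Phi_k^M$ is $\cC^1$-smooth with $\nabla\Phi_k^M(w)=R_k(w,\mu)$. The optimality condition for $\mu$ is \eqref{rel} with some $\sigma\ge\sigma_k$, where $\sigma=\sigma_k$ if $\|\mu\|<M$. By \eqref{bd}, the latter case occurs whenever $\|\nabla\Phi_k^M(w)\|\le1$. Thus \eqref{nz} and \eqref{ann} give
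\begin{equation}\label{grad}
\nabla\Phi_k^M\ne0\ \mbox{ on }\B,\qquad\|\nabla\Phi_k^M(w)\|\ge c\ \mbox{ if }\ \sm\le\|w\|\le1.
\end{equation}
The conjugates $h_k^*$ epi-converge to $h^*$ \cite[Theorem~11.34]{rw}, and the interior of $M\B$ meets $\dom h^*$. So the maxima converge pointwise, and uniformly because they are equi-Lipschitz. That is, $\Phi_k^M\to q^M$ uniformly on $\B$ as $k\to\infty$.

As $M\to\infty$, the continuous functions $q^M$ increase to $q$, and $q\ge e$. For any $\eta>0$ the compact sets $\{w\in\B\mid q^M(w)\le e(w)-\eta\}$ are therefore empty for large $M$. Choosing first $M$ and then $k$, we obtain a function $\Phi=\Phi_k^M$ that satisfies \eqref{grad} and
\begin{equation}\label{sand}
e-2\eta<\Phi<q+\eta\quad\mbox{on }\B.
\end{equation}

\smallskip{\em Step 4: deformation.} Let $j\ge0$, and let $\gamma\colon\Sp^{j-1}\to\{e<0\}$ be continuous. We show that $\gamma$ extends over the $j$-dimensional ball. For $j=0$ this means that $\{e<0\}\ne\emptyset$.

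Replacing $\gamma$ by a small positive multiple of $P\circ\gamma$ does not change its homotopy class. So we may assume that $\|\gamma\|\le\frac12$ and $q\circ\gamma\le-4\eta$ for some $\eta\in(0,c/16)$. Let $\Gamma$ be the positively homogeneous extension of $\gamma$ to the ball, with $\Gamma(0)=0$. Then $q\circ\Gamma\le0$. For $\Phi$ as in \eqref{sand}, we have $\Phi\circ\Gamma<\eta$ and $\Phi\circ\gamma<-3\eta$.

By \eqref{grad}, there is a smooth vector field $X$ with $\|X\|\le1$ and $\la\nabla\Phi,X\ra\le-\frac12\|\nabla\Phi\|$ on $\B$. Move each point in the range of $\Gamma$ along $X$ until the first time at which $\Phi\le-3\eta$. The trajectory does not reach the boundary of $\B$, since crossing the annulus $\frac12\le\|w\|\le1$ would lower $\Phi$ by at least $c/4>4\eta$. The stopping time is finite and continuous because $\la\nabla\Phi,X\ra$ has a negative upper bound on $\B$. It is zero on the range of $\gamma$. The endpoints thus define a continuous extension of $\gamma$, and by \eqref{sand} this extension takes values in $\{e<-\eta\}$.

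By (T1) and Proposition~\ref{curv}, the cone $\cN$ is contractible, a contradiction.
\end{proof}

The converse rests on the following lemma. Note that $q$ may be nonsmooth and extended-real-valued, while only a smooth function is added to it.

\begin{Lemma}[\bf removal of the stationary point]\label{rem}
Let $q$ be admissible on $\R^n$, and let $\{q<0\}$ be contractible. Put $\tilde q(w,s):=q(w)+\sm\|s\|^2$ for $s\in\R^6$. Then there are a compactly supported $\cC^\infty$-smooth function $\psi$ and a number $\gamma>0$ such that
\begin{equation}\label{gap}
\dist\big(0;\partial\tilde q(u)+\nabla\psi(u)\big)\ge\gamma\quad\mbox{for all }u=(w,s)\in\R^{n+6}.
\end{equation}
\end{Lemma}
\begin{proof}[\bf Proof]
Let $E$ be the span of $\dom q$. Then $\partial q=\partial(q|_E)+E^\perp$, and $q|_E$ is admissible. A function $\psi$ that works on $E\times\R^6$ can be extended by multiplying it by a cutoff function of the $E^\perp$-component. So we may assume that $E=\R^n$. The convex cone $K:=\dom\tilde q$ then has nonempty interior. Also, $n\ge1$ since $\{q<0\}\ne\emptyset$.

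The function $\tilde q$ is admissible with the same $\rho$ and $r$ as $q$. Its envelope is $\tilde e(w,s)=e(w)+c_0\|s\|^2$ with $c_0:=1/(2+2r)$.

\smallskip{\em Step 1: there is a $\cC^1$-smooth function $g$ without critical points such that $g(u)=\tilde e(u)$ for $\|u\|\ge2$.}

By Euler's identity, $0$ is a regular value of the restriction of $e$ to $\Sp^{n-1}$. Approximate this restriction in the $\cC^1$-norm by a smooth function, and let $\hat e$ be the homogeneous extension of degree two of the latter. Put
\[
g_0(w,s):=\hat e(w)+c_0\|s\|^2,\qquad D_0:=\{w\in\Sp^{n-1}\mid\hat e(w)\le0\}.
\]
Fix a smooth function $\chi$ that equals $1$ on $\B$ and $0$ outside $2\B$. If the approximation is close enough, then $\chi g_0+(1-\chi)\tilde e$ has no critical points with $\|u\|\ge1$. Moreover, $0$ remains a regular value, and $D_0$ is homeomorphic to $\{e\le0\}\cap\Sp^{n-1}$. By Proposition~\ref{curv}(ii), the smooth compact manifold $D_0$ and its interior $D_0^\circ$ are contractible.

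Consider $D:=\{g_0\le0\}\cap\Sp^{n+5}$. We have $w\ne0$ on $D$, so $g_0$ is smooth near $D$, and $D$ is a smooth compact manifold of dimension $n+5\ge6$. Rescaling along rays identifies $D$ with
\[
\big\{(w,s)\;\big|\;w\in D_0,\ c_0\|s\|^2\le-\hat e(w)\big\}.
\]
This set deformation retracts onto $D_0$ and hence is contractible. Its boundary is the union of a copy of $D_0^\circ\times\Sp^5$, which is simply connected, and of the closed submanifold $\partial D_0\times\{0\}$, which is empty or has codimension six. Thus $\partial D$ is simply connected.

By (T2), there are a smooth isotopy $(\Lambda_\tau)_{0\le\tau\le1}$ of $\Sp^{n+5}$ and a nonzero linear function $\pi$ such that $\Lambda_0$ is the identity and $\Lambda_1(D)=\{\pi\le0\}\cap\Sp^{n+5}$. On the sphere, $g_0$ and $\pi\circ\Lambda_1$ have the same sign, and both vanish transversally on $\partial D$. Hence $g_0=\alpha\cdot(\pi\circ\Lambda_1)$ there, with a positive $\cC^1$-smooth function $\alpha$.

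Choose smooth nondecreasing functions $\tau,\zeta\colon[0,1]\to[0,1]$ that pass from $0$ to $1$ on $[\frac18,\frac14]$ and on $[\frac12,\frac34]$, respectively. Put $\alpha_0:=\frac12\min\alpha$. For $\varrho\in[0,1]$ and $\omega\in\Sp^{n+5}$ define
\[
\beta(\varrho,\omega):=(1-\zeta(\varrho))\alpha_0\varrho+\zeta(\varrho)\varrho^2\alpha(\omega),\qquad\Xi(\varrho\omega):=\beta(\varrho,\omega)\Lambda_{\tau(\varrho)}(\omega).
\]
Near the origin, $\Xi$ is multiplication by $\alpha_0$. For $\varrho\le\frac12$ its radial part is $\alpha_0\varrho$. For $\varrho\ge\frac14$ its angular part is $\Lambda_1(\omega)$, and $\partial\beta/\partial\varrho>0$. So $\Xi$ is a local $\cC^1$-diffeomorphism on $\B$, and $\pi\circ\Xi$ has no critical points. Also, $\pi\circ\Xi=g_0$ for $\varrho\ge\frac34$. We may therefore take $g:=\pi\circ\Xi$ on $\B$ and $g:=\chi g_0+(1-\chi)\tilde e$ elsewhere.

\smallskip{\em Step 2: construction of $\psi$.} Fix $a$ with $\B_3(a)\subset K$. We look for $\psi$ in the form
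\[
\psi(u):=m(\|u\|)\,g(u-a)
\]
with a smooth compactly supported function $m\colon[0,\infty)\to[0,\infty)$.

Consider first large $u$. Put $\eta:=\nabla g(u-a)=\nabla\tilde e(u-a)$ and $d:=a+r\eta$. By \eqref{prox}, we have $\eta\in\partial\tilde q(u-d)$. For any $\xi\in\partial\tilde q(u)$, monotonicity of $\partial\tilde q+\rho I$ gives
\[
\la\xi,d\ra\ge\la\eta,d\ra-\rho\|d\|^2=\frac r2\|\eta\|^2-\rho\|a\|^2.
\]
The norm $\|\eta\|$ is bounded above and below by positive multiples of $\|u-a\|$. Hence there are $R,c_1,c_2>0$ such that for $\|u\|\ge R$,
\[
\la\xi,d\ra\ge c_1\|u\|^2,\qquad\la\eta,d\ra\ge0,\qquad|g(u-a)|\,\|d\|\le c_2\|u\|^3.
\]
If $t|m'(t)|\le c_1/(2c_2)$ for all $t$, it follows that $\la\xi+\nabla\psi(u),d\ra\ge\frac12c_1\|u\|^2$. Then $\tilde q+\psi$ has no stationary points with $\|u\|\ge R$. Since $\int_R^\infty dt/t=\infty$, for every $M>0$ there is such a function $m$ with $m=M$ on $[0,R]$.

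We claim that for large $M$ there are no stationary points in $R\B$ either. Otherwise $-M_i\nabla g(u_i-a)\in\partial\tilde q(u_i)$ for some $M_i\to\infty$ and $u_i\to u$. For $y\in K$ we then have
\[
\tilde q(y)\ge\tilde q(u_i)-M_i\la\nabla g(u_i-a),y-u_i\ra-\frac\rho2\|y-u_i\|^2.
\]
The values $\tilde q(u_i)$ are bounded below. Dividing by $M_i$ and passing to the limit shows that the nonzero vector $\eta:=\nabla g(u-a)$ satisfies
\[
\la\eta,y-u\ra\ge0\quad\mbox{for all }y\in K.
\]
If $\|u-a\|<3$, this is impossible because $u$ is an interior point of $K$. Otherwise $\eta=\nabla\tilde e(u-a)$, and $u-a-r\eta\in K$ by \eqref{prox}. As $K$ is a convex cone containing $a$, we may take $y=u-r\eta$. This gives $-r\|\eta\|^2\ge0$, again a contradiction.

Thus $\tilde q+\psi$ has no stationary points. The uniform bound \eqref{gap} follows from \eqref{slope} outside a large ball, and from the closedness of the graph of $\partial\tilde q$ inside it. Mollifying $\psi$ and decreasing $\gamma$ completes the proof.
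\end{proof}

Next we pass from the curvature function back to the problem. We then show that the nonlinear perturbation $\psi$ can be imitated by a {\em linear} perturbation of a lifted problem.

\begin{Theorem}[\bf instability under contractibility]\label{nec}
Let $\oz$ be isolatedly calm, and let $\cN$ be contractible.

{\bf(i)} There are a compactly supported $\cC^\infty$-smooth function $\psi$ and $\ve>0$ such that, for all small $t>0$, problem \eqref{P6} with $t^2\psi((x-\ox,s)/t)$ added to its objective has no KKT pair in $\B_\ve(\oz)$.

{\bf(ii)} There are a lifting of \eqref{P6}, with $\theta$ quadratic and $C$ an orthant, and a vector $v$ such that the solution map $S$ of the lifted problem satisfies
\[
S(tv,0)\cap\B_\ve(\oz)=\emptyset\quad\mbox{for all small }t>0.
\]
The function $\psi$, the lifting, and $v$ depend only on $q$ and $\ox$.
\end{Theorem}
\begin{proof}[\bf Proof]
Take $\psi$ and $\gamma$ from Lemma~\ref{rem}. For the rest of the proof, the symbols $x$, $\ox$, $L$, $f$, $\Th$, $q$ refer to problem \eqref{P6}. Its curvature function is the function $\tilde q$ of that lemma, and \eqref{ic} holds for it by Proposition~\ref{inv}.

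Let $Y$ be any bounded continuous vector field with
\begin{equation}\label{Y}
0\notin\partial q(w)+Y(w)\quad\mbox{for all }w.
\end{equation}
We claim that for small $t>0$ no pair $(x,\lm)\in\B_\ve(\oz)$ satisfies
\begin{equation}\label{sysY}
\nabla_xL(x,\lm)+tY\Big(\frac{x-\ox}t\Big)=0,\qquad\lm\in N_\Th(f(x)).
\end{equation}
Indeed, by \eqref{ic} such pairs have the form $\oz+t(w_t,\mu_t)$ with $(w_t,\mu_t)$ bounded. Divide the equation by $t$, use \eqref{ht}, and pass to the limit along a sequence $t\downarrow0$. This gives $Hw+A^*\mu+Y(w)=0$ with $\mu\in\partial h(Aw)$, contrary to \eqref{Y}. The choice $Y=\nabla\psi$ proves (i).

To prove (ii), we first show that \eqref{Y} holds for some field of the form
\begin{equation}\label{ramp}
Y(w)=b_0+\sum_{i=1}^k\big[(\la b_i,w\ra-c_i)_+-(\la b_i,w\ra-c_i')_+\big]b_i.
\end{equation}
Fourier inversion gives
\[
\nabla\psi(w)=\int{\rm Re}\big({\rm i}\hat\psi(b)\exp({\rm i}\la b,w\ra)\big)\,b\,db
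\]
with a Schwartz function $\hat\psi$. Put $C_0:=1+\int|\hat\psi(b)|\,\|b\|\,db$ and $R:=2C_0/c_q$. A fine enough Riemann sum approximates $\nabla\psi$ within $\gamma/3$ on $R\B$. It has the form $\sum_j\phi_j(\la b_j,w\ra)b_j$ with sinusoids $\phi_j$, and we may assume that $\sum_j\|\phi_j\|_\infty\|b_j\|\le C_0$.

Replace each $\phi_j$ by a piecewise linear interpolant that is constant near $\pm\infty$, making a further error of at most $\gamma/3$ on $R\B$. The resulting field $Y$ satisfies $\|Y\|\le C_0$ everywhere. So \eqref{Y} holds on $R\B$ by \eqref{gap}, and outside $R\B$ by \eqref{slope}. Each interpolant is a constant plus a finite sum of functions $\alpha[(\cdot-c)_+-(\cdot-c')_+]$ with $\alpha>0$. The factor $\alpha$ is absorbed by replacing $(b,c,c')$ with $\sqrt\alpha\,(b,c,c')$. Thus $Y$ has the form \eqref{ramp}.

Now put $\zeta_i:=\la b_i,x-\ox\ra$, $C:=\R^{2k}_+$, and
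\[
\theta(x,s,s'):=\sum_{i=1}^k\Big[\sm\zeta_i^2+\sm s_i^2+\sm(s_i')^2-\zeta_i(s_i-s_i')\Big].
\]
The minimum over $(s,s')\in C$ is attained at $s_i=(\zeta_i)_+$, $s_i'=(-\zeta_i)_+$ and equals zero. So $\theta$ defines a lifting. Let $v$ have the components $\sum_ic_ib_i-b_0$, $-c_i'$, and $c_i$ in the variables $x$, $s_i$, and $s_i'$, respectively. At any element of $S(tv,0)$, the KKT conditions in $(s,s')$ give
\[
s_i=(\zeta_i-tc_i')_+,\qquad s_i'=(tc_i-\zeta_i)_+.
\]
Hence $\zeta_i-s_i+s_i'=tc_i+(\zeta_i-tc_i)_+-(\zeta_i-tc_i')_+$. Since $\nabla_x\theta=\sum_i(\zeta_i-s_i+s_i')b_i$, the remaining KKT conditions are exactly \eqref{sysY} with the field \eqref{ramp}. The claim above now gives (ii).
\end{proof}

\begin{Theorem}[\bf second-order characterization of robust stability]\label{main}
For any KKT pair $\oz$ of \eqref{P} satisfying {\rm(H)}, the following are equivalent:

{\bf(i)} Implication \eqref{IC} holds, and the cone $\cN$ is not contractible.

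{\bf(ii)} The pair $\oz$ is $\cC^1$-stable in every reformulation of \eqref{P}.

{\bf(iii)} The pair $\oz$ is $\cC^1$-stable for the single problem \eqref{P6}.

{\bf(iv)} The pair $\oz$ is robustly isolatedly calm in every reformulation of \eqref{P}.
\end{Theorem}
\begin{proof}[\bf Proof]
Proposition~\ref{inv} and Theorem~\ref{suff} give (i)$\Rightarrow$(ii), and (ii) implies both (iii) and (iv). Each of the latter two includes isolated calmness, and hence \eqref{IC}. If $\cN$ were contractible, then (iii) would fail by Theorem~\ref{nec}(i), where $\Delta=O(t)$, and (iv) would fail by Theorem~\ref{nec}(ii).
\end{proof}

\begin{Remark}[\bf comparison with known results on robust stability]
{\bf(i)} Under the second-order sufficient condition we have $\cN=\emptyset$. Theorem~\ref{suff} then gives the existence of perturbed KKT pairs that was established under that condition in \cite{rob,dr97,dsz} and in \cite[Theorem~4.4]{mms}. The proofs there minimize the perturbed objective over a small ball, which does not work at other KKT points.

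{\bf(ii)} The degree-theoretic results of \cite{gp} and \cite[Chapter~5]{fp} do not need optimality, and they allow perturbations that are not gradients. They require a nonzero index. Example~\ref{deg0} shows that this requirement is too strong for optimization problems.

{\bf(iii)} Two ingredients come from critical point theory. Step~4 in the proof of Theorem~\ref{suff} is a deformation argument of the classical kind; see \cite{ios} for nonsmooth versions. For smooth functions, the use of h-cobordism theory to decide how far an isolated critical point can be simplified appears in King \cite{ki}; see also Dancer \cite{da}. Step~1 of Lemma~\ref{rem} follows this idea. What is added here is the treatment of constraints and extended-real-valued curvature, and the realization of the removal by canonical perturbations.

{\bf(iv)} Topological methods have recently been applied to a different question, namely when metric regularity implies strong regularity. Ma and Sun \cite{ms} use degree theory, while Ouyang and Milzarek \cite{om} use the topology of negative sets of second subderivatives. We do not assume metric regularity.
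\end{Remark}

\begin{Example}[\bf a stable saddle point in semidefinite programming]
Minimize $\frac38({\rm tr}\,X)^2-\frac12\|X\|^2$ over positive semidefinite $3\times3$ matrices, where the norm is the Frobenius one, and let $\oz=(0,0)$. Here $q$ is the objective plus the indicator function of the cone. At a stationary point $X\ne0$ all nonzero eigenvalues would equal $\frac34{\rm tr}\,X$, which is impossible. So \eqref{IC} holds.

Let $X\in\cN$ have unit trace. Its largest eigenvalue $\lm_1$ satisfies $\lm_1\ge\|X\|^2>\frac34$, and so it is simple. If $u$ is a corresponding unit eigenvector, then $\la X,uu^*-X\ra\ge0$, and the segment from $X$ to $uu^*$ stays in $\cN$. Thus $\cN$ is homotopy equivalent to the real projective plane. The origin is therefore $\cC^1$-stable, although it is not a local minimizer and strict complementarity fails.
\end{Example}

\section{Well-Posedness and Superlinear Convergence of the Basic SQP Method}

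At a point $z=(u,\mu)\in\R^n\times\R^m$, the basic SQP method forms the subproblem
\begin{equation}\label{sub}
\begin{cases}
\displaystyle\min_{x\in\R^n}&\la\nabla\ph_0(u),x-u\ra+\sm\la\nabla^2_{xx}L(u,\mu)(x-u),x-u\ra\\
\mbox{subject to}&f(u)+\nabla f(u)(x-u)\in\Th.
\end{cases}
\end{equation}
The iterate $z_{k+1}$ is a KKT pair of the subproblem at $z_k$ that satisfies the usual localization condition $\|z_{k+1}-z_k\|\le\delta$; cf.\ \cite{bo,is,mms}.

The pair $\oz$ is {\em hemistable} if for all $z$ near $\oz$ the subproblem has a KKT pair that tends to $\oz$ as $z\to\oz$. We say that the method is {\em locally superlinearly convergent} at $\oz$ if, for every small $\delta>0$ and all $z_0$ close enough to $\oz$, the iteration can always be continued and each resulting sequence converges to $\oz$ with $\|z_{k+1}-\oz\|=o(\|z_k-\oz\|)$.

\begin{Theorem}[\bf characterization of well-posedness and superlinear convergence]\label{sqp}
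For an isolatedly calm KKT pair $\oz$ satisfying {\rm(H)}, the following are equivalent:

{\bf(i)} The cone $\cN$ is not contractible.

{\bf(ii)} The pair $\oz$ is hemistable in every reformulation of \eqref{P}.

{\bf(iii)} The basic SQP method is locally superlinearly convergent at $\oz$ in every reformulation of \eqref{P}.
\end{Theorem}
\begin{proof}[\bf Proof]
Call the subproblem at $z=\oz$ the {\em quadratic model} of \eqref{P}. It has the KKT pair $\oz$ and the same $H$, $A$, and $h$ as \eqref{P}. So it satisfies \eqref{IC} and has the same curvature function.

Assume (i). By Proposition~\ref{inv} it suffices to consider \eqref{P} itself. As $z\to\oz$, the data of \eqref{sub} converge in $\cC^1$ on bounded sets to those of the quadratic model. Apply Theorem~\ref{suff} to the model. For some $\ve>0$ and all $z$ near $\oz$, the set $T(z)$ of KKT pairs of \eqref{sub} in $\B_\ve(\oz)$ is nonempty, and it shrinks to $\oz$ as $z\to\oz$. This proves (ii).

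The rate follows by the argument of \cite{bo}. The mapping $\Psi(x,\lm):=(\nabla_xL(x,\lm),-f(x))$ is $\cC^1$-smooth, and each $z^+\in T(z)$ satisfies
\[
z^+\in S\big(\Psi(z^+)-\Psi(z)-\nabla\Psi(z)(z^+-z)\big).
\]
By \eqref{ic} we get $\|z^+-\oz\|=o(\|z^+-z\|)$, and hence $\|z^+-\oz\|=o(\|z-\oz\|)$, uniformly in $z^+\in T(z)$. For $\delta\le\ve/2$ and $z$ close to $\oz$, the possible next iterates are exactly the points of $T(z)$. Induction gives (iii).

Now let $\cN$ be contractible. Take the reformulation and the vector $v$ from Theorem~\ref{nec}(ii), and denote its primal variable and reference point again by $x$ and $\ox$. The two liftings used there add quadratic terms and linear constraints, and they depend only on $q$ and $\ox$. So the quadratic model of this reformulation is the same reformulation of the quadratic model of \eqref{P}. Applying Theorem~\ref{nec}(ii) to the latter model, we see that the solution map $S_0$ of the former satisfies
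\begin{equation}\label{S0}
S_0(t'v,0)\cap\B_\ve(\oz)=\emptyset\quad\mbox{for some }\ve>0\mbox{ and all small }t'>0.
\end{equation}

Put $\zeta(x):=\la v,x-\ox\ra$, and decrease $\ve$ so that $|\zeta|\le\frac14$ on $\B_\ve(\ox)$. Lift once more, with a free variable $\tau\in\R$ and
\[
\theta(x,\tau):=\sm\tau^2\big(1+\zeta(x)\big).
\]
Consider the subproblem at the primal point $(\ox,t)$ and the reference multiplier, where $t>0$ is small. It is the quadratic model above with
\[
\sm\tau^2+\big(t\tau-\sm t^2\big)\zeta(x)
\]
added to the objective, up to a constant. At any of its KKT pairs we have $\tau=-t\zeta(x)$. The other components of the pair then belong to $S_0(t'v,0)$ with $t':=t^2(\frac12+\zeta(x))$. If the pair lies in $\B_\ve(\oz)$, then $0<t'<t^2$, which contradicts \eqref{S0}.

So there are points arbitrarily close to $\oz$ whose subproblems have no KKT pair in $\B_\ve(\oz)$. Both (ii) and (iii) fail.
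\end{proof}

\begin{Remark}[\bf comparison with known results on the basic SQP method]
The case $\cN=\emptyset$ of (i)$\Rightarrow$(iii) recovers the convergence theorems of Bonnans \cite{bo} and of \cite[Theorem~5.3]{mms}. In the counterexample from \cite[Example~3.3]{is} and \cite[Example~5.5]{mms}, one minimizes $-\frac12x^2+\frac16x^3$ over $x\ge0$, and $\cN=(0,\infty)$. Theorem~\ref{sqp} shows that the failure there is made possible by the contractibility of this half-line. It also shows that the same failure occurs, after a reformulation, at every isolatedly calm KKT pair whose cone $\cN$ is contractible.
\end{Remark}

\section{Undecidability of Robust Stability}

Let $G$ be a graph on $\{1,\ldots,n\}$. Its {\em clique complex} $\Sigma(G)$ is the union of those faces of the standard simplex in $\R^n$ whose vertices are pairwise adjacent. Let $B$ be the adjacency matrix of the complementary graph, and put $M:=2B-I$. In the spirit of Motzkin and Straus \cite{mst}, we encode $G$ by the quadratic program
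\begin{equation}\label{QP}
\min_{x\in\R^n}\ \sm\la Mx,x\ra\quad\mbox{subject to}\quad x\ge0.
\end{equation}

\begin{Proposition}[\bf realization of homotopy types]\label{real}
The KKT pair $(0,0)$ of \eqref{QP} is isolatedly calm, and its cone $\cN$ is homotopy equivalent to $\Sigma(G)$.
\end{Proposition}
\begin{proof}[\bf Proof]
Here $h=\delta_{\R^n_+}$, and $q(w)=\la Bw,w\ra-\frac12\|w\|^2$ for $w\ge0$. Suppose that the system in \eqref{IC} has a solution with $w\ne0$, and let $w_i$ be the smallest positive coordinate of $w$. Then $w_i=2(Bw)_i$. But $(Bw)_i$ is either zero or at least $w_i$, a contradiction. Hence $w=0$ and $\mu=0$.

The set $Z:=\{w\ge0\mid w\ne0,\ \la Bw,w\ra=0\}$ consists of the positive multiples of points of $\Sigma(G)$, and $Z\subset\cN$. Consider on $\R^n_+$ the semiflow
\[
\dot w_i=-w_iy_i,\qquad y:=Bw.
\]
It fixes $Z$ pointwise. Since $\sum_iw_iy_i^2\ge\sum_{i,j}B_{ij}w_iw_j^2=\sum_jw_j^2y_j$, we have
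\[
\frac d{dt}q(w)=\sum_iw_i^2y_i-2\sum_iw_iy_i^2\le0.
\]
So the semiflow preserves $\cN$, and $\|w(t)\|^2\ge-2q(w(0))$. The quantity $\la Bw,w\ra=-\frac d{dt}\sum_iw_i$ is nonincreasing. Therefore $\la Bw(t),w(t)\ra\le t^{-1}\sum_iw_i(0)$.

Being a subcomplex of the simplex, $\Sigma(G)$ has a neighborhood in it that lies in $\cN$ and strongly deformation retracts onto $\Sigma(G)$. Let $U$ consist of the positive multiples of the points of this neighborhood. By the two estimates above, the semiflow carries every compact subset of $\cN$ into $U$ in finite time. Hence every map of a ball into $\cN$ with boundary in $Z$ can be deformed into $Z$ relative to the boundary. The inclusion $Z\subset\cN$ is thus a weak homotopy equivalence. It is a homotopy equivalence by (T1) and Proposition~\ref{curv}(ii).
\end{proof}

\begin{Theorem}[\bf undecidability]\label{und}
No algorithm decides, given a symmetric matrix $M$ with entries in $\{-1,0,2\}$, whether the zero KKT pair of the quadratic program
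\begin{equation}\label{QP6}
\min_{x\in\R^n,\ s\in\R^6}\ \sm\la Mx,x\ra+\sm\|s\|^2\quad\mbox{subject to}\quad x\ge0
\end{equation}
is $\cC^1$-stable. This remains true if the pair is known to be isolatedly calm.
\end{Theorem}
\begin{proof}[\bf Proof]
Given a nonempty finite simplicial complex, let $G$ be the graph whose vertices are its faces, two faces being adjacent if one properly contains the other. Then $\Sigma(G)$ is the barycentric subdivision of the complex. Form $M$ from $G$ as above. By Proposition~\ref{real} and Theorem~\ref{main}, the zero KKT pair of \eqref{QP6} is isolatedly calm, and it is $\cC^1$-stable if and only if the complex is not contractible. It remains to apply (T3).
\end{proof}

\begin{Example}[\bf stability with zero index]\label{deg0}
Add $t\sum_ix_i$ with $t>0$ to the objective of \eqref{QP}. A stationary point satisfies $x_i=t+2(Bx)_i$ on its support. Two nonadjacent indices $i,j$ in the support would give $x_i>2x_j>4x_i$. Hence the stationary points are $t$ times the indicator vectors of the cliques $\sigma$ of $G$, including the empty clique. Each of them satisfies strict complementarity and has reduced Hessian $-I$. The index of the natural residual $x\mapsto\min\{x,Mx\}$ at the origin is therefore $\sum_\sigma(-1)^{|\sigma|}$.

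Let $G$ be a four-cycle together with an isolated vertex. The index is $1-5+4=0$, and the origin is not a local minimizer. Yet $\cN$ is disconnected. So the origin is $\cC^1$-stable, and the basic SQP method is locally superlinearly convergent there for every $\cC^2$-smooth objective with the same second-order expansion.
\end{Example}

\begin{Remark}[\bf the role of reformulations]
For one fixed formulation and canonical perturbations only, noncontractibility is sufficient but {\em not} necessary. Indeed, robust isolated calmness for \eqref{QP6} is a first-order statement over the reals, and so it is decidable by the Tarski--Seidenberg theorem. By Theorem~\ref{und}, it must hold for some program \eqref{QP6} whose cone $\cN$ is contractible. Theorem~\ref{nec} shows that this stability is lost once finitely many linear forms are split into their positive and negative parts.
\end{Remark}

\section{Conclusions}

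At an isolatedly calm KKT pair of a parabolically regular problem, noncontractibility of the cone of negative curvature is the exact replacement for local optimality. It is equivalent to each of four properties, when that property is required in all reformulations: robust isolated calmness, stability under $\cC^1$-small perturbations, solvability of the SQP subproblems, and local superlinear convergence of the basic SQP method. The condition involves only second-order data, but it is undecidable even for quadratic programs.

Two questions are left open. The first is to characterize $\cC^1$-stability of \eqref{P} itself, without the six extra variables of \eqref{P6}. The second is to extend the characterization to closed convex sets for which (H) fails, so that there is no single curvature function.

\end{document}
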